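# Submodular penalty is harder than linear penalty in bifactor approximation of metric facility location

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bifactor approximation for the metric *facility location problem with submodular penalty* (FLPSP). A $(\gamma,\rho)$-approximation loses a factor $\gamma$ on the opening cost and a factor $\rho$ on the connection and penalty costs. The classical trade-off $\rho=1+2e^{-\gamma}$ is attainable without penalty for $\gamma\ge1$, and with linear penalty at least for $\gamma\ge2.1$. Assuming $P\ne NP$, we prove two results. First, with submodular penalty this trade-off is unattainable for every $\gamma$ above the Guha–Khuller constant $1.463\ldots$. Second, the optimal trade-off for the FLPSP is
$$\rho=1+(1+o(1))\,e\sqrt{2/\gamma}\;e^{-\sqrt{2\gamma}}\qquad(\gamma\to\infty).$$
Thus $\rho=1+\varepsilon$ requires an opening factor of $(\frac12+o(1))\ln^2(1/\varepsilon)$, whereas $\ln(2/\varepsilon)$ suffices for linear penalty and small $\varepsilon$. The upper bound comes from a deterministic LP rounding algorithm. The lower bound already holds when the clients form disjoint groups of constant size and a group is charged as soon as one of its members is rejected. The best single approximation ratio for the FLPSP remains open.

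**Keywords:** Approximation algorithm · Facility location problem · Hardness of approximation · Submodular function

**Mathematics Subject Classification:** Primary 68W25; Secondary 68Q17, 90C27

## 1 Introduction

The approximability of the metric *facility location problem* (FLP) is now well understood. Shmoys et al. [22] gave the first constant ratio. Later work, including [7, 15, 18, 2], led to the ratio $1.488$ of Li [16]. Recently, building on a $k$-median result of OpenAI [19], Hajiaghayi et al. [13] reached the ratio $\alpha_*\approx1.463$, the solution of $\alpha_*=1+2e^{-\alpha_*}$. Much of this progress came from *bifactor* guarantees, which treat the opening and connection costs separately. Byrka and Aardal [2] attained the factors $(\gamma,1+2e^{-\gamma})$ for $\gamma\ge1.678$. The results of [13, 19], together with greedy augmentation [4, 18], attain them for all $\gamma\ge1$.

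Under standard complexity assumptions these results are optimal. Guha and Khuller [12] ruled out ratios below $\alpha_*$, and Jain et al. [15] ruled out all pairs below the curve $(\gamma,1+2e^{-\gamma})$.

We ask whether this curve survives when clients may be rejected. We are given facilities $\mathcal F$ with opening costs $f_i\ge0$, clients $\mathcal D$, and connection costs $c_{ij}\ge0$ satisfying $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$. A solution opens some facilities, rejects a set $S\subseteq\mathcal D$ at cost $P(S)$, and connects every other client to an open facility. In the *facility location problem with linear penalty* (FLPLP) [5], $P(S)=\sum_{j\in S}p_j$. In the *facility location problem with submodular penalty* (FLPSP) [14], $P$ is a nondecreasing submodular function with $P(\emptyset)=0$, given by a value oracle. All data are rational.

A *$(\gamma,\rho)$-approximation algorithm* is a polynomial-time algorithm whose output costs at most
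$$\gamma F'+\rho\,(C'+P')$$
for every feasible solution with opening, connection and penalty costs $F'$, $C'$ and $P'$. The parameters $\gamma$ and $\rho$ are constants.

For the FLPLP, the ratio $3$ of Charikar et al. [5] was lowered to $1.853$ by Xu and Xu [23], to $1.5148$ by Li, Du, Xiu and Xu [17], and then to $1.488$ [20, 3]. These algorithms are close relatives of algorithms for the FLP.

For the FLPSP, Hayrapetyan et al. [14] and Chudak and Nagano [6] obtained ratios of about $2.5$, and Du et al. [8] gave a primal-dual $3$-approximation. Li, Du, Xiu and Xu [17] extended the randomized threshold rounding of Goemans [11] and Geunes et al. [10] to submodular penalty, and gave a $2$-approximation. They observed that the technique of Byrka and Aardal does not carry over directly, and suggested that submodular penalty is considerably harder than linear penalty. We know of no published lower bound for the general metric FLPSP beyond those inherited from the FLP.

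We confirm their suggestion for bifactor approximation, and we measure the difference. One variational problem governs both our upper and our lower bounds. Let $1<\rho<3$ and $a=1-1/\rho$. Call an integrable function $s:[a,1]\to[0,\infty)$ *admissible* if
$$I_s(v):=2\int_a^v e^{-v\,s(\theta)}\,d\theta\ \le\ a\qquad\text{for all }v\in[a,1],\tag{1.1}$$
and put
$$\Gamma(\rho)=\inf\Big\{\rho\int_a^1 s(\theta)\,d\theta\ :\ s\text{ admissible}\Big\}.\tag{1.2}$$
Our contributions are the following.

(i) For every rational $\rho\in(1,3)$ and every $\gamma\ge\Gamma(\rho)+13\rho$, the FLPSP has a deterministic $(\gamma,\rho)$-approximation algorithm. For $\gamma<\Gamma(\rho)$ it has none, unless $P=NP$. The hardness holds with equal opening costs, connection costs in $\{1,3\}$, and all-or-nothing penalties on disjoint client groups of constant size.

(ii) The function $\Gamma(\rho)$ equals the classical value $\ln\frac2{\rho-1}$ for $\rho\ge\alpha_*$, and is strictly larger for $\rho<\alpha_*$. Hence, unless $P=NP$, the FLPSP has no $(\gamma,1+2e^{-\gamma})$-approximation algorithm for any $\gamma>\alpha_*$. In particular, the theorem of Byrka and Aardal then fails for submodular penalty over its entire range.

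(iii) If $P\neq NP$, the infimum of the attainable $\rho$ is $1+(1+o(1))\,e\sqrt{2/\gamma}\,e^{-\sqrt{2\gamma}}$ as $\gamma\to\infty$.

For example, take $\rho=1.001$. An opening factor of $7.61$ suffices for linear penalty. For submodular penalty, a factor of $18$ is NP-hard and $23.2$ suffices.

These results do not improve the bounds on the single approximation ratio of the FLPSP. Indeed $\Gamma(\alpha_*)=\alpha_*$, so the new curve leaves the classical one exactly where the two factors coincide.

The reason for the difference is the following. Under linear penalty, a client that the rounding treats badly can be rejected alone. Under submodular penalty, the rejections must be coordinated, which we do with a common threshold $\theta$ on the fractional service. A loss of only $1+\varepsilon$ on the penalty forces $\theta$ to spread over roughly $[\varepsilon,1]$. The clients just above the threshold must then be connected almost without loss, which requires scaling the openings by about $\ln(\theta/\varepsilon)/\theta$. The integral of this quantity is about $\frac12\ln^2(1/\varepsilon)$. Our reduction shows that every algorithm faces the same conflict.

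Section 2 presents the algorithmic scheme, and Section 3 chooses its scaling function. Section 4 proves the hardness result. Section 5 estimates $\Gamma$ and derives (ii) and (iii).

Throughout, $m_0=2.1$, $a=1-1/\rho$, and $W=W(\rho)$ is the positive solution of $We^W=2/a$. The uniform distribution on $[a,1]$ has density $\rho$.

## 2 Algorithmic scheme with threshold-dependent scaling

### 2.1 A rounding procedure for the open facilities

We use the clustered randomized rounding of Chudak and Shmoys [7], applied to a scaled solution as in [2] and analyzed with step functions as in [16]. We include the proof because different clients will use different amounts of the same fractional opening.

For a vector $\bar y\in\mathbb R_+^{\mathcal F}$, whose entries we call masses, and for $t>0$, let
$$h_j(t)=\min\Big\{r:\sum_{i:\,c_{ij}\le r}\bar y_i\ge t\Big\},$$
with $h_j(t)=\infty$ if the total mass is below $t$. This function is nondecreasing and left-continuous.

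**Algorithm 2.1**

STEP 1. If the total mass is at least one, let $N_j$ be a nearest unit of mass for each client $j$. Split the facilities into co-located copies of mass at most one, so that every $N_j$ that is defined is a union of copies.

STEP 2. If the total mass is at least one, scan the clients in nondecreasing order of $h_j(1)$. Make $j$ a center if $N_j$ is disjoint from $N_k$ for all earlier centers $k$. If the total mass is below one, there are no centers.

STEP 3. For each center $k$, open exactly one copy in $N_k$, using the masses as probabilities. Open each copy outside these sets with probability equal to its mass. All these choices are independent.

Facility $i$ is opened with probability at most $\bar y_i$. Let $d_j$ be the connection cost from $j$ to a nearest open facility, or $\infty$ if none is open.

**Lemma 2.2** *For every client $j$, every $p\in[0,\infty]$ and every $m\ge m_0$,*
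$$\mathbb E[\min\{d_j,p\}]\le\frac{1+2e^{-m}}{m}\int_0^m\min\{h_j(t),p\}\,dt.$$

**Proof:** Put $g=\min\{h_j,p\}$. We may assume that the integral is finite.

If $h_j(1)<\infty$, then $N_j$ meets $N_k$ for some center $k$ with $h_k(1)\le h_j(1)$. The metric inequality then gives $d_j\le3h_j(1)$. So in all cases $\min\{d_j,p\}\le3g(1)$.

By independence and the inequality $1-x\le e^{-x}$, a set of copies of total mass $\mu$ contains no open copy with probability at most $e^{-\mu}$. Let $\mu(r)$ be the length of $\{t\in(0,m]:g(t)\le r\}$. Then $\Pr[\min\{d_j,p\}>r]\le e^{-\mu(r)}$, and
$$\mathbb E[\min\{d_j,p\}]\le\int_0^\infty\big(e^{-\mu(r)}-e^{-m}\big)\,dr+3e^{-m}g(1)=\int_0^m g(t)e^{-t}\,dt+3e^{-m}g(1).\tag{2.1}$$

Both (2.1) and the claimed bound are linear in $g$. Writing $g=\int_0^\infty\mathbf 1[g>r]\,dr$, it suffices to compare them when $g$ is the indicator of an interval $(q,m]$. The claimed bound is then $(1+2e^{-m})(1-q/m)$, which is affine in $q$.

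*Case 1.* $0\le q<1$. The value of (2.1) is $e^{-q}+2e^{-m}$, which is convex in $q$. Equality holds at $q=0$. At $q=1$ the required inequality reads $(1+2e^{-m})/m\le1-1/e$, which holds for $m\ge2.1$.

*Case 2.* $1\le q\le m$. The value of (2.1) is $e^{-q}-e^{-m}$, again convex. Equality holds at $q=m$, and the inequality at $q=1$ follows from Case 1. □

For comparison, we record the consequence for linear penalty. It is in the spirit of [2] and [17, Section 4], and we claim no novelty for it.

**Corollary 2.3** *For every rational $\gamma\ge m_0$, the FLPLP has a $(\gamma,\rho)$-approximation algorithm for every rational $\rho\ge1+2e^{-\gamma}$.*

**Proof:** Solve the relaxation (2.2) below, in which $\widehat P(z)=\sum_jp_jz_j$. Run Algorithm 2.1 on $\bar y=\gamma y$, and reject $j$ if $d_j>p_j$. We have
$$\int_0^\gamma\min\{h_j(t),p_j\}\,dt\le\gamma\Big(\sum_ic_{ij}x_{ij}+p_jz_j\Big).$$
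So Lemma 2.2 with $m=\gamma$ gives the guarantee in expectation. Derandomize as in Theorem 2.6. □

### 2.2 An LP-rounding algorithm for the FLPSP

Let $\widehat P(z)=\int_0^1P(\{j:z_j>t\})\,dt$ be the Lovász extension of $P$. We use a weighted form of the relaxation of [14, 6]:
$$\begin{aligned}\min\quad&\gamma\sum_if_iy_i+\rho\Big(\sum_{i,j}c_{ij}x_{ij}+\widehat P(z)\Big)\\ \text{s.t.}\quad&\sum_ix_{ij}+z_j=1,\quad z_j\ge0,&&\forall j\in\mathcal D,\\&0\le x_{ij}\le y_i\le1,&&\forall i\in\mathcal F,\ j\in\mathcal D.\end{aligned}\tag{2.2}$$
It can be solved in polynomial time by the ellipsoid method. Its value is at most $\gamma F'+\rho(C'+P')$ for every feasible solution of the FLPSP.

Fix rational $\gamma$ and $\rho$, and an admissible step function $s$ with rational values and breakpoints, such that
$$\theta\,s(\theta)\ge m_0\quad\text{on }[a,1],\qquad\rho\int_a^1s(\theta)\,d\theta\le\gamma.\tag{2.3}$$

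**Algorithm 2.4**

STEP 1. Find an optimal solution $(x,y,z)$ of (2.2), and put $v_j=1-z_j$.

STEP 2. Draw $\theta$ uniformly from $[a,1]$, and reject $S_\theta=\{j:v_j<\theta\}$.

STEP 3. Run Algorithm 2.1 on $\bar y=s(\theta)y$. Connect each remaining client to a nearest open facility.

The first estimate is the threshold bound of [17, Lemma 2.2].

**Lemma 2.5** *The expected penalty cost is at most $\rho\widehat P(z)$.*

**Proof:** It equals $\rho\int_a^1P(\{j:z_j>1-\theta\})\,d\theta$, and $P$ is nonnegative. □

**Theorem 2.6** *Under (2.3), Algorithm 2.4 can be derandomized to a $(\gamma,\rho)$-approximation algorithm for the FLPSP.*

**Proof:** By (2.3), the expected opening cost is at most $\gamma\sum_if_iy_i$.

Put $C_j=\sum_ic_{ij}x_{ij}$. A client with $v_j\le a$ is rejected almost surely. Suppose that $v_j>a$ and $\theta\le v_j$, and let $m=s(\theta)v_j$. Then $m\ge m_0$ by (2.3). The masses $s(\theta)x_{ij}\le\bar y_i$ sum to $m$, so $\int_0^mh_j(t)\,dt\le s(\theta)C_j$. Lemma 2.2 with $p=\infty$ gives
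$$\mathbb E[d_j\mid\theta]\le\big(1+2e^{-v_js(\theta)}\big)\frac{C_j}{v_j}.$$
Integrating over $\theta\in[a,v_j]$ and using (1.1), the expected connection cost of $j$ is at most
$$\rho\,\frac{C_j}{v_j}\big(v_j-a+I_s(v_j)\big)\le\rho\,C_j.$$
Together with Lemma 2.5, this bounds the expected total cost by the value of (2.2).

The pair $(S_\theta,s(\theta))$ takes polynomially many values, and we try them all. For each one, Algorithm 2.1 makes polynomially many independent choices. After any of them are fixed, each probability $\Pr[d_j>r]$ is an explicit product, so the conditional expected cost can be computed exactly. The method of conditional expectations completes the proof. □

## 3 A $(\Gamma(\rho)+13\rho,\ \rho)$-approximation algorithm for the FLPSP

It remains to choose $s$. We first remove the restriction to step functions.

**Lemma 3.1** *Let $\rho$ be rational and let $s$ be admissible. The FLPSP has a $(\gamma,\rho)$-approximation algorithm for every*
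$$\gamma>\rho\int_a^1\max\{s(\theta),m_0/\theta\}\,d\theta.$$

**Proof:** By decreasing $\gamma$ slightly, we may assume that it is rational. For small $\delta>0$, put $s_1=\max\{s,m_0/\theta\}+\delta$. Then $\rho\int s_1<\gamma$, and $I_{s_1}(v)\le ae^{-a\delta}<a$ for all $v$.

Take a rational step function close to $s_1$ in $L^1$, and another that lies above $m_0/\theta$ and is uniformly close to it. Their maximum $s_2$ can be made arbitrarily close to $s_1$ in $L^1$. Since $|I_{s_2}(v)-I_{s_1}(v)|\le2\|s_2-s_1\|_1$, we can make $s_2$ admissible and have it satisfy (2.3). It does not depend on the instance. Now apply Theorem 2.6. □

Next we construct an explicit admissible function. Define $w(\theta)>0$ by
$$w(\theta)e^{w(\theta)}=2\theta/a.\tag{3.1}$$
Then $w(1)=W$, and $w_0:=w(a)$ satisfies $w_0+\ln w_0=\ln2$ and $0.8<w_0<1$. Moreover,
$$\frac{d\theta}\theta=\frac{1+w}{w}\,dw.\tag{3.2}$$

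**Lemma 3.2** *The function $s(\theta)=w(\theta)/\theta$ is admissible, and*
$$\int_a^1\max\{s(\theta),m_0/\theta\}\,d\theta<\frac{W^2}2+W+\frac14.$$

**Proof:** By (3.1), $s=(2/a)e^{-w}$, so $s$ is decreasing. Therefore
$$I_s'(v)=2e^{-w(v)}-2\int_a^vs(\theta)e^{-vs(\theta)}\,d\theta\le s(v)\big(a-I_s(v)\big).$$
Thus $(a-I_s(v))\exp(\int_a^vs)$ is nondecreasing. It is positive at $v=a$, which proves (1.1).

By (3.2), the integral in the statement is at most
$$\int_{w_0}^W(1+w)\,dw+\int_{w_0}^{m_0}(m_0-w)\frac{1+w}w\,dw=\frac{W^2}2+W+\Big(\frac{m_0^2}2-m_0+m_0\ln\frac{m_0}2\Big).$$
The last bracket is less than $0.21$. □

For an arbitrary admissible function, the requirement $\theta s(\theta)\ge m_0$ costs only a constant.

**Lemma 3.3** *Every admissible $s$ satisfies $\int_a^1(m_0/\theta-s(\theta))^+\,d\theta<12.9$.*

**Proof:** Let $v>a$ be of the form $(2/3)^k$ with $k\ge0$ an integer, and let $\theta\in[\max\{a,2v/3\},v]$. Since $x^+\le e^{vx-1}/v$ for all real $x$,
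$$\big(m_0/\theta-s(\theta)\big)^+\le\frac{e^{2.15}}{v}\,e^{-vs(\theta)}.$$
By (1.1), this interval contributes at most $e^{2.15}a/(2v)$ to the integral. These intervals cover $[a,1]$, and the corresponding numbers $a/v$ sum to less than $3$. Finally, $\frac32e^{2.15}<12.9$. □

**Theorem 3.4** *For every rational $\rho\in(1,3)$, the FLPSP has a deterministic $(\gamma,\rho)$-approximation algorithm whenever*
$$\gamma\ge\min\Big\{\Gamma(\rho)+13\rho,\ \ \rho\Big(\frac{W^2}2+W+\frac14\Big)\Big\}.$$

**Proof:** For the first bound, apply Lemmas 3.1 and 3.3 to an admissible $s$ with $\rho\int s<\Gamma(\rho)+\rho/10$. For the second, apply Lemmas 3.1 and 3.2. □

## 4 Hardness of $(\gamma,\rho)$-approximation for the FLPSP when $\gamma<\Gamma(\rho)$

In our instances the clients are partitioned into *markets*. Each market $M$ has a price $p_M$, and
$$P(S)=\sum_{M:\,M\cap S\ne\emptyset}p_M.\tag{4.1}$$
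This function is nondecreasing and submodular.

The markets come in finitely many types. Type $l$ has total weight $\lambda_l$ and price $\beta_l$ per unit of weight. In the completeness case, facilities of total cost one serve a $v_l$ fraction of the markets of type $l$ entirely at distance one. In the soundness case, spending $s$ leaves about an $e^{-v_ls}$ fraction of almost every such market at distance three. We first obtain suitable types from (1.2) by duality.

### 4.1 A finite certificate

**Lemma 4.1** *Let $1<\rho<3$ and $0\le\gamma<\Gamma(\rho)$. There are $\gamma'>\gamma$ and finitely many rational triples $(\lambda_l,v_l,\beta_l)$, with $\lambda_l\ge0$, $v_l\in(0,1]$ and $\beta_l\in[1,3]$, such that for all $s\ge0$,*
$$s+\sum_l\lambda_l\min\{\beta_l,\,1+2e^{-v_ls}\}\ \ge\ \gamma'+\rho Q,\qquad\text{where }Q=\sum_l\lambda_l\big(v_l+\beta_l(1-v_l)\big).\tag{4.2}$$

**Proof:** Fix $\gamma''\in(\gamma,\Gamma(\rho))$. For $v\in(0,1]$ and $\beta\in[1,3]$, define the bounded continuous function
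$$g_{v,\beta}(s)=\min\{\beta,1+2e^{-vs}\}-\rho\big(v+\beta(1-v)\big).$$
Let $\mathcal K$ be the set of probability distributions on $[0,\infty)$ with mean at most $\gamma''$. It is tight and weakly closed, hence weakly compact.

Let $\nu\in\mathcal K$. Let $s(\theta)$ be a nonincreasing function whose distribution is $\nu$ when $\theta$ is uniform on $(a,1]$. Since $\rho\int s\le\gamma''<\Gamma(\rho)$, this function is not admissible. So $I_s(v)>a$ for some $v\in(a,1]$.

Take $\beta=1+2e^{-vs(v)}$. The minimum in $g_{v,\beta}(s(\theta))$ equals $1+2e^{-vs(\theta)}$ for $\theta\le v$, and equals $\beta$ for $\theta>v$. Hence
$$\int g_{v,\beta}\,d\nu=\rho\big(v-a+I_s(v)\big)+\rho(1-v)\beta-\rho\big(v+\beta(1-v)\big)=\rho\big(I_s(v)-a\big)>0.$$
By continuity, this integral stays positive for some rational pair $(v,\beta)$. Positivity is also an open condition on $\nu$. By compactness, there are finitely many such functions $g_1,\dots,g_n$ with rational parameters such that every $\nu\in\mathcal K$ has $\int g_l\,d\nu>0$ for some $l$.

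Now let $\nu$ range over all distributions with finite mean. The vectors
$$\Big(\int s\,d\nu-\gamma'',\ \int g_1\,d\nu,\ \dots,\ \int g_n\,d\nu\Big)$$
form a convex set that misses the nonpositive orthant. A separating hyperplane, applied to point masses, gives a nonzero vector $(\lambda_0,\dots,\lambda_n)\ge0$ with
$$\lambda_0(s-\gamma'')+\sum_{l=1}^n\lambda_lg_l(s)\ge0\qquad\text{for all }s\ge0.$$
As $s\to\infty$, every $g_l(s)$ tends to a limit that is at most $1-\rho<0$. So $\lambda_0>0$, and we normalize to $\lambda_0=1$. This gives (4.2) with $\gamma''$ in place of $\gamma'$. Since the $g_l$ are bounded, we can make the $\lambda_l$ rational by lowering $\gamma''$ to some $\gamma'>\gamma$. □

### 4.2 The reduction

An instance of *Label Cover* consists of a biregular bipartite graph $(U,B,E)$, label sets $\Sigma$ for $U$ and $\Delta$ for $B$, and a map $\pi_{ub}:\Sigma\to\Delta$ for every edge $ub$. A labeling satisfies $ub$ if $\pi_{ub}$ sends the label of $u$ to the label of $b$. We use the following standard consequence of the PCP theorem [1] and parallel repetition [21]; see [9] for the regular form.

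**Theorem 4.2** *For every $\eta>0$ there are label sets $\Sigma,\Delta$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most an $\eta$ fraction of the edges.*

Our construction uses Feige's multi-prover partition system [9] and the distances of Guha and Khuller [12]. The new ingredients are the markets, which are indexed by sets of labels, and the mixture of types from Lemma 4.1.

Fix an integer $k\ge2$. A *test* is a tuple $r=(b,u_1,\dots,u_k)$, where $b\in B$ and $u_1,\dots,u_k$ are neighbors of $b$, with repetitions allowed. Let $N$ be the number of tests. In a uniformly random test, $b$ is uniform, the $u_t$ are independent uniform neighbors of $b$, and each $u_t$ is uniform in $U$.

- **Facilities.** There is a facility $(u,\sigma)$ for every $u\in U$ and $\sigma\in\Sigma$. Its opening cost is $1/|U|$.
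- **Markets.** There is a market $(r,l,A)$ for every test $r$, type $l$ and set $A\subseteq\Delta$. Its weight is
$$\omega=\frac{\lambda_l}{N}\,v_l^{|A|}(1-v_l)^{|\Delta|-|A|},$$
and its price in (4.1) is $\beta_l\omega$.
- **Clients.** Each market has one client for every map $\xi:\Delta\to\{1,\dots,k\}$. These clients share the weight of the market equally. The connection cost of a client is its weight times its distance.
- **Distances.** Client $\xi$ of market $(r,l,A)$ is at distance $1$ from $(u,\sigma)$ if, for some $t$,
$$u=u_t,\qquad\pi_{ub}(\sigma)\in A,\qquad\xi(\pi_{ub}(\sigma))=t.$$
All other client–facility distances are $3$.

Distances in $\{1,3\}$ satisfy the metric condition. To remove the weights, multiply all costs by $N$ times a suitable constant, so that the client weights become integers, and replace each client by that many copies. For fixed $k,\Sigma,\Delta$ and types, the instance has polynomial size and its markets have constant size. We keep the weighted normalization in the analysis.

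**Lemma 4.3** *If some labeling satisfies all edges, there is a solution with opening cost $1$ whose connection and penalty costs sum to $Q$.*

**Proof:** For each $u$, open the facility $(u,\sigma)$ where $\sigma$ is the label of $u$. Consider a test $r=(b,u_1,\dots,u_k)$, and let $\tau$ be the label of $b$.

If $\tau\in A$, then every client $\xi$ of the market $(r,l,A)$ is at distance $1$ from the open facility of $u_{\xi(\tau)}$. Serve these markets and reject all others. For each $r$ and $l$, the markets with $\tau\in A$ carry a $v_l$ fraction of the weight. Hence type $l$ contributes $\lambda_l(v_l+\beta_l(1-v_l))$. □

Put $T=\gamma'+\rho Q$ and $\lambda=\sum_l\lambda_l$, the sum being over the types.

**Lemma 4.4** *If every labeling satisfies at most an $\eta$ fraction of the edges, then every solution costs at least*
$$\big(1-k^4T^2\eta\big)\Big(T-\lambda\big(\sqrt{T/k}+T/k\big)\Big),\tag{4.3}$$
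*provided that both factors are positive.*

**Proof:** Fix a solution. Let $L_u$ be the set of labels $\sigma$ for which $(u,\sigma)$ is open. For a test $r$, put
$$s_r=\frac1k\sum_{t=1}^k|L_{u_t}|.$$
The opening cost equals $\mathbb E_r[s_r]$.

Let $\varphi(r,A)$ be the fraction of the clients of market $(r,l,A)$ that have no open facility at distance $1$. It does not depend on $l$. Each market either incurs its price or has all its clients connected. So the solution costs at least $\mathbb E_r[K_r]$, where
$$K_r=s_r+\sum_l\lambda_l\,\mathbb E_A\big[\min\{\beta_l,\,1+2\varphi(r,A)\}\big].$$
In the $l$-th term, $A$ contains each label independently with probability $v_l$.

Call $r$ *exceptional* if $s_r\le T$ and the sets $\pi_{u_tb}(L_{u_t})$, $t=1,\dots,k$, are not pairwise disjoint. We first show that such tests are rare.

Fix $t\ne t'$. Let $q$ be the probability that $L_{u_t}$ and $L_{u_{t'}}$ both have at most $Tk$ elements and that their images intersect. Label each $u$ with a random element of $L_u$. Independently, label each $b$ by choosing a random neighbor $u'$ and projecting a random element of $L_{u'}$. Use arbitrary labels when a list is empty. A random edge is then satisfied with probability at least $q/(Tk)^2$, so $q\le(Tk)^2\eta$. By a union bound over the pairs $t,t'$, a test is exceptional with probability at most $k^4T^2\eta$.

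Now let $r$ be a test that is not exceptional.

*Case 1.* $s_r>T$. Then $K_r>T$.

*Case 2.* $s_r\le T$. Let $\Delta_r=\bigcup_t\pi_{u_tb}(L_{u_t})$. Then $|\Delta_r|\le ks_r\le Tk$, and every $\tau\in\Delta_r$ comes from exactly one index $t(\tau)$. A client $\xi$ has no open facility at distance $1$ exactly when $\xi(\tau)\ne t(\tau)$ for all $\tau\in A\cap\Delta_r$. Therefore
$$\varphi(r,A)=(1-1/k)^Z,\qquad\text{where }Z=|A\cap\Delta_r|.$$
Since $0\le e^{-1/k}-(1-1/k)\le1/(2k^2)$ and $Z\le Tk$,
$$\varphi(r,A)\ge e^{-Z/k}-\frac T{2k}\ge e^{-v_ls_r}-\Big(\frac Zk-v_ls_r\Big)^+-\frac T{2k}.$$
For type $l$, the variable $Z$ is binomial with mean at most $v_lks_r$ and variance at most $Tk/4$. So $\mathbb E_A[(Z/k-v_ls_r)^+]\le\frac12\sqrt{T/k}$, and
$$\mathbb E_A\big[\min\{\beta_l,1+2\varphi(r,A)\}\big]\ge\min\{\beta_l,1+2e^{-v_ls_r}\}-\sqrt{T/k}-T/k.$$
Applying (4.2) with $s=s_r$ gives $K_r\ge T-\lambda(\sqrt{T/k}+T/k)$.

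Since $K_r\ge0$ for exceptional tests, (4.3) follows. □

**Theorem 4.5** *Let $1<\rho<3$ and $0\le\gamma<\Gamma(\rho)$. There is $\delta>0$ such that the FLPSP has no $(\gamma,\rho+\delta)$-approximation algorithm unless $P=NP$. This holds even with equal opening costs, connection costs in $\{1,3\}$, and a penalty of the form (4.1) with disjoint markets whose size is bounded by a constant depending only on $\gamma$ and $\rho$.*

**Proof:** Take the types from Lemma 4.1, and choose $\delta>0$ with $\gamma+(\rho+\delta)Q<T$. Choose $k$ large, and then $\eta$ small, so that both factors of (4.3) are positive and their product exceeds $\gamma+(\rho+\delta)Q$.

Run a $(\gamma,\rho+\delta)$-approximation algorithm on the constructed instance. In the first case of Theorem 4.2, its output costs at most $\gamma+(\rho+\delta)Q$, by Lemma 4.3. In the second case, its output costs at least (4.3), by Lemma 4.4. So the algorithm distinguishes the two cases. □

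## 5 The asymptotically optimal trade-off for the FLPSP

We first find the point where $\Gamma$ leaves the classical curve.

**Lemma 5.1** *Let $\gamma_0=\ln\frac2{\rho-1}$. Then $\Gamma(\rho)=\gamma_0$ for $\alpha_*\le\rho<3$, and $\Gamma(\rho)>\gamma_0$ for $1<\rho<\alpha_*$.*

**Proof:** The function $\psi(x)=e^{-x}-e^{-\gamma_0}+e^{-\gamma_0}(x-\gamma_0)$ is convex and nonnegative, and it vanishes only at $\gamma_0$. For admissible $s$, condition (1.1) at $v=1$ gives $\rho\int e^{-s}\le\rho a/2=e^{-\gamma_0}$. Hence
$$0\le\rho\int_a^1\psi(s(\theta))\,d\theta\le e^{-\gamma_0}\Big(\rho\int_a^1s(\theta)\,d\theta-\gamma_0\Big),$$
and so $\Gamma(\rho)\ge\gamma_0$.

If equality holds, this inequality shows that a minimizing sequence converges in measure to the constant $\gamma_0$. By bounded convergence, that constant is admissible. Conversely, if the constant is admissible, then $\Gamma(\rho)=\gamma_0$.

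For the constant function, $I_s(v)=2(v-a)e^{-\gamma_0v}$ and $I_s(1)=a$. This function of $v$ increases up to $a+1/\gamma_0$ and strictly decreases afterwards. So the constant is admissible exactly when $a+1/\gamma_0\ge1$. This is equivalent to $\gamma_0\le\rho$, that is, to $\rho\ge\alpha_*$. □

**Theorem 5.2** *Assume $P\ne NP$. For every $\gamma>\alpha_*$ there is $\delta>0$ such that the FLPSP has no $(\gamma,\,1+2e^{-\gamma}+\delta)$-approximation algorithm.*

**Proof:** Put $\rho=1+2e^{-\gamma}$. Then $\rho<\alpha_*$, so $\Gamma(\rho)>\gamma$ by Lemma 5.1. Apply Theorem 4.5. □

Next we show that the explicit function of Lemma 3.2 is nearly optimal.

**Lemma 5.3** *For $1<\rho<3$,*
$$\Gamma(\rho)\ge\rho\Big(\frac{W^2}2+W-\ln W-3\Big).$$

**Proof:** Let $s_0$ be admissible, and put $s=\max\{s_0,1\}$. Then $s$ is admissible, and
$$\int_a^1(s-s_0)\,d\theta\le\int_a^1e^{-s_0}\,d\theta\le\frac a2<\frac12.\tag{5.1}$$

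Let $E_1(m)=\int_m^\infty e^{-x}x^{-1}\,dx$. Since $s\ge1$, we have $E_1(s)\le e^{-s}$. Therefore
$$E_1(\theta s(\theta))=\int_\theta^1e^{-vs(\theta)}\frac{dv}v+E_1(s(\theta))\le\int_\theta^1e^{-vs(\theta)}\frac{dv}v+e^{-s(\theta)}.$$
Integrate over $\theta$, exchange the order of integration, and use (1.1):
$$\frac2a\int_a^1E_1(\theta s(\theta))\,d\theta\le\frac1a\Big(\int_a^1I_s(v)\frac{dv}v+I_s(1)\Big)\le\int_a^1\frac{dv}v+1.\tag{5.2}$$

For fixed $\theta$, the function $m\mapsto m+(2\theta/a)E_1(m)$ is convex on $(0,\infty)$. Its derivative vanishes at $m=w(\theta)$, by (3.1). Also, by Jensen's inequality,
$$E_1(w)=e^{-w}\int_0^\infty\frac{e^{-t}}{w+t}\,dt\ge\frac{e^{-w}}{w+1}.$$
Taking $m=\theta s(\theta)$ and writing $w=w(\theta)$, we obtain
$$s(\theta)+\frac2aE_1(\theta s(\theta))\ge\frac1\theta\Big(w+\frac w{w+1}\Big).$$
Integrating this and applying (5.2) and (3.2),
$$\int_a^1s\,d\theta\ge\int_a^1\Big(w-\frac1{w+1}\Big)\frac{d\theta}\theta-1=\Big[\frac{w^2}2+w-\ln w\Big]_{w_0}^W-1.$$
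The function in brackets is increasing on $[0.8,1]$, so its value at $w_0$ is at most $3/2$. Together with (5.1), this gives $\int s_0\ge W^2/2+W-\ln W-3$. □

**Theorem 5.4** *Assume $P\neq NP$. Let $\varepsilon(\gamma)$ be the infimum of all $\varepsilon>0$ for which the FLPSP has a $(\gamma,1+\varepsilon)$-approximation algorithm. Then*
$$\varepsilon(\gamma)=(1+o(1))\,e\sqrt{2/\gamma}\;e^{-\sqrt{2\gamma}}\qquad(\gamma\to\infty).$$
*Moreover, as $\varepsilon\to0$, the infimum of all $\gamma$ for which a $(\gamma,1+\varepsilon)$-approximation algorithm exists is $(\frac12+o(1))\ln^2(1/\varepsilon)$.*

**Proof:** For $\rho=1+\varepsilon$, the definition of $W$ gives
$$\varepsilon=\frac2{We^W-2}.\tag{5.3}$$
So $\varepsilon W^2\to0$ as $W\to\infty$. Hence the explicit upper bound of Theorem 3.4 and the lower bound of Lemma 5.3 both have the form
$$\tfrac12(W+1)^2+O(\ln W).\tag{5.4}$$

Fix $\kappa>0$, and let $\gamma$ be large. Choose a rational $\rho$ whose $W$ lies between $\sqrt{2\gamma}-1-2\kappa$ and $\sqrt{2\gamma}-1-\kappa$. Then (5.4) is below $\gamma$, so Theorem 3.4 gives a $(\gamma,\rho)$-approximation algorithm.

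If instead $W=\sqrt{2\gamma}-1+\kappa$, then (5.4) exceeds $\gamma$. Theorem 4.5 rules out the corresponding $\rho$, and hence every smaller one.

Therefore $\varepsilon(\gamma)$ is given by (5.3) with $W=\sqrt{2\gamma}-1+o(1)$. This is the first claim. The second follows from (5.4), because $W=(1+o(1))\ln(1/\varepsilon)$. □

We remark that cost scaling and greedy augmentation [4, 18] turn a $(\gamma,\rho)$-approximation for the FLP into a $(\gamma+t,\,1+(\rho-1)e^{-t})$-approximation for any $t\ge0$. Such a transformation for the FLPSP would give $\varepsilon(\gamma)=O(e^{-\gamma})$. By Theorem 5.4, none exists unless $P=NP$. Whether the FLPSP has a single approximation ratio of $\alpha_*$ remains open.
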